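# Coresets for Discrete Integration by Guarding and Halving

Claude

*Autonomous unpublished manuscript*

> "Take care of the sense, and the sounds will take care of themselves."
>
> – *Alice's Adventures in Wonderland*, Lewis Carroll

**Abstract**

Har-Peled proved that any $n$ points on the real line have an $\varepsilon$-coreset of size $O((\varepsilon^{-1}\log n)^{k+1})$ for median clustering by $k$ weighted centers or by $k$ lines. We give a one-page deterministic proof that uses no outside results: keep a few points, drop every second one of the others, and recurse. It yields the smaller size $O(k2^k\varepsilon^{-1}\log n)$, and the application to $k$-line median clustering in $\mathbb R^d$ follows. In a separate section we remove the factor $k$ and prove a matching lower bound.

## 1 Introduction

We revisit the following problem from [Har06].

**Problem 1.1** Given a set $P$ of $n$ real numbers and a family $\mathcal F$ of non-negative functions, find a small subset $\mathcal S\subseteq P$ with positive weights $w$ such that, for every $f\in\mathcal F$, each of the sums
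$$f(P)=\sum_{p\in P}f(p)\qquad\text{and}\qquad f(\mathcal S)=\sum_{p\in\mathcal S}w(p)f(p)$$
is within a factor $1\pm\varepsilon$ of the other. Such a set $\mathcal S$ is an *$\varepsilon$-coreset*.

Clustering gives rise to two families. The family $\mathcal F_{kwc}$ consists of the functions $\min_{i\le k}w_i|x-c_i|$, which give the distance to the nearest of $k$ weighted centers. The family $\mathcal F_{k\text{-lines}}$ consists of the functions $\min_{i\le k}\sqrt{\gamma_i^2+\beta_i^2(x-\alpha_i)^2}$, which give the distance to the nearest of $k$ lines.

Improving on Feldman, Fiat and Sharir [FFS06], Har-Peled showed that both families have coresets of size $O((\varepsilon^{-1}\log n)^{k+1})$ [Har06, Theorems 5.2 and 6.4]. This is the theorem we reprove. His argument builds coresets for monotone and for concave functions, develops "safe" and "secure" partitions, and nests $k$ levels of the latter. Lines need a further base case.

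Later work uses random sampling according to *sensitivity* [LS10, FL11]. Feldman and Schulman [FS12] treat weighted centers in this way, and Varadarajan and Xiao [VX12a, VX12b] treat lines. The shortest route we know in the literature has three stages.

1. Find a small subset that approximates the *maximum* of every function in the family. For lines, this is the certificate of Agarwal, Procopiuc and Varadarajan [APV05].
2. Peel off such subsets repeatedly, to bound the total sensitivity [VX12a].
3. Bound the dimension of an associated range space, and apply the sampling theorem of [FL11], which rests on VC theory.

For fixed $k$ and $d$, this gives size $O(\varepsilon^{-2}\log^2 n)$ for $k$ lines in $\mathbb R^d$ [VX12b, Theorem 13].

We keep the first two ideas in a minimal form, and replace the third stage by the fact that an alternating sum of ones is $0$ or $\pm1$. The peeled points, which we call *guards*, go into the coreset. The other points are halved, and the error of the halving is charged to the guards. Each round pays for itself, so errors do not compound. The proof uses no probability, range spaces or partition schemes, and it treats both families at once.

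The ingredients have precedents. Lemma 3.1 is a constant-factor, one-dimensional form of the certificate of [APV05]. A related recursion, of size $(O(\log n))^k$, appears in [CW22, Section 7.3.2]. Keeping every second point is a classical step in quantile sketches [MP80], and Cormode *et al.* [CKL+21] obtain relative error by protecting the smallest items from it. Koutis [Kou14] sparsifies a graph by peeling off spanners, thinning the remaining edges, and repeating. What we add is the choice of guards as the protected points and the resulting short induction.

Section 2 fixes notation and Section 3 proves two lemmas. Section 4 proves the theorem and applies it to clustering in $\mathbb R^d$. Section 5, on which nothing earlier depends, determines the optimal size on the line. Section 6 lists open problems.

## 2 Preliminaries

Throughout, $k\ge1$, $0<\varepsilon\le1$, and logarithms are in base 2. Point sets may contain repeated points. We write $x\approx_\varepsilon y$ if $|x-y|\le\varepsilon\min(x,y)$. This is the requirement of Problem 1.1.

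**Observation 2.1** *If $|x-y|\le(\varepsilon/2)x$, then $y\ge x/2$, and hence $x\approx_\varepsilon y$.*

A *cone* is a function $g(x)=\|xu+v\|$ of $x\in\mathbb R$, where $u,v$ are vectors in a Euclidean space. Let $\mathcal F_k$ be the family of minima of $k$ cones. It contains both $\mathcal F_{kwc}$ and $\mathcal F_{k\text{-lines}}$. A cone $g$ is convex, so every set $\{g\le\lambda\}$ is an interval, possibly empty.

**Observation 2.2** *If $g$ is a cone and $|p-q|\le|q-r|$, then $g(p)\le3\max(g(q),g(r))$.*

Indeed, $p=(1+s)q-sr$ for some $s\in[-1,1]$, and the triangle inequality gives $g(p)\le(1+s)g(q)+|s|\,g(r)$.

## 3 Basic tools

### 3.1 Guards

Let $P\subseteq\mathbb R$ be finite and non-empty, with $a=\min P$ and $b=\max P$. Let $L$ and $R$ be the points of $P$ in the closed left half and the closed right half of $[a,b]$, respectively. Define the *guards* of $P$ by
$$Q_1(P)=\{a,b\},\qquad Q_k(P)=Q_{k-1}(L)\cup Q_{k-1}(R)\quad\text{for }k>1,$$
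taking only one copy of a repeated point. By induction, $Q_k(P)$ has at most $2^k$ points and contains $a$ and $b$.

**Lemma 3.1** *If $f\in\mathcal F_k$ and $f\le\lambda$ on $Q_k(P)$, then $f\le3\lambda$ on $P$.*

*Proof:* For $k=1$ this follows from convexity. Let $k>1$ and $p\in P$. By symmetry, assume $p\in L$. Since $f(b)\le\lambda$, we can write $f=\min(g,h)$, where $g$ is a cone with $g(b)\le\lambda$, and $h\in\mathcal F_{k-1}$.

Suppose that $g(q)\le\lambda$ for some $q\in L$. Then $|p-q|\le(b-a)/2\le|q-b|$, so $f(p)\le g(p)\le3\lambda$ by Observation 2.2.

Otherwise $g>\lambda$ on $L$, which forces $h\le\lambda$ on $Q_{k-1}(L)$. By induction, $f(p)\le h(p)\le3\lambda$. ∎

### 3.2 Halving

The *half* of a set $X$ with points $x_1\le\dots\le x_m$ is the set $H=\{x_2,x_4,\dots\}$.

**Lemma 3.2** *If $f\in\mathcal F_k$ and $f\le M$ on $X$, then $|f(X)-2f(H)|\le(k+1)M$.*

*Proof:* We have
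$$f(X)-2f(H)=\sum_{i}(-1)^{i+1}f(x_i)=\int_0^M\Bigl(\sum_{i\,:\,f(x_i)>\lambda}(-1)^{i+1}\Bigr)\,d\lambda.\tag{1}$$
The set $\{f\le\lambda\}$ is a union of $k$ intervals. Hence the indices in the inner sum form at most $k+1$ runs of consecutive integers, and each run contributes $0$ or $\pm1$. ∎

## 4 Coreset for weighted centers and lines

**Theorem 4.1** *Every set $P$ of $n$ points on the real line has an $\varepsilon$-coreset for $\mathcal F_k$, and hence for both $\mathcal F_{kwc}$ and $\mathcal F_{k\text{-lines}}$, of size at most*
$$2^k\left\lceil\frac{6(k+1)}{\varepsilon}\right\rceil(1+\log n).$$
*Its total weight is at most $n$.*

*Proof:* Let $t=\lceil6(k+1)/\varepsilon\rceil$.

**Construction.** If $|P|\le2^kt$, let $\mathcal S=P$ with unit weights. Otherwise, peel off $t$ layers of guards,
$$G_j=Q_k\bigl(P\setminus(G_1\cup\dots\cup G_{j-1})\bigr),\qquad j=1,\dots,t.$$
Let $G$ be their union, let $X=P\setminus G$, and let $H$ be the half of $X$. Recursively construct a weighted set $\mathcal T$ for $H$. The set $\mathcal S$ consists of $G$ with unit weights, and $\mathcal T$ with its weights doubled.

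**Size.** Each level of the recursion contributes at most $2^kt$ points. Since $2|H|\le|X|$, at most $1+\log n$ levels contribute. By induction, the total weight is at most $|G|+2|H|\le n$.

**Correctness.** Fix $f\in\mathcal F_k$. By Observation 2.1, it suffices to prove that $|f(P)-f(\mathcal S)|\le(\varepsilon/2)f(\mathcal S)$. We use induction on $|P|$. The case $\mathcal S=P$ is trivial.

Let $M$ be the maximum of $f$ on $X$. Each $G_j$ is the guard set of a superset of $X$, so Lemma 3.1 with $\lambda=f(G_j)$ gives $M\le3f(G_j)$. Summing over $j$ gives $tM\le3f(G)$, and therefore $(k+1)M\le(\varepsilon/2)f(G)$.

Now $f(P)=f(G)+f(X)$ and $f(\mathcal S)=f(G)+2f(\mathcal T)$. By Lemma 3.2 and the induction hypothesis,
$$\begin{aligned}|f(P)-f(\mathcal S)|&\le|f(X)-2f(H)|+2\,|f(H)-f(\mathcal T)|\\&\le\frac\varepsilon2f(G)+\frac\varepsilon2\cdot2f(\mathcal T)=\frac\varepsilon2f(\mathcal S).\qquad\blacksquare\end{aligned}$$

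**Remark 4.2** This implies Theorems 5.2 and 6.4 of [Har06] for every $k$, with an absolute constant. For $n\ge16$ we have $(k+1)2^k\le4^k\le\log^kn$, so the size is at most $14\,\varepsilon^{-1}\log^{k+1}n$. For $n<16$, take $\mathcal S=P$.

### 4.1 Application

In $k$-line median clustering, $P$ lies in $\mathbb R^d$, and $f(p)$ is the distance from $p$ to the nearest of $k$ lines. Theorem 6.6 of [Har06] gives coresets of size $O(k\varepsilon^{-k-d}\log^{k+2}n)$ for this problem, by snapping the points to an exponential grid [HM04] of lines. We use the same reduction and include its details. By the inequality in Remark 4.2, the following bound implies that one.

**Theorem 4.3** *Every set $P$ of $n\ge2$ points in $\mathbb R^d$ has an $\varepsilon$-coreset for $k$-line median clustering of size $O(k^22^k\varepsilon^{-d}\log^2n)$, where the constant depends only on $d$.*

*Proof:* Let $f^*$ be the distance function of an optimal set of $k$ lines, which exists by compactness. Put $\rho=f^*(P)/n$ and $\delta=\varepsilon/12$. Assign each point to its nearest optimal line.

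Split the points assigned to a line $\ell$ into rings. Ring $0$ has $f^*(p)\le\rho$, and ring $j$ has $2^{j-1}\rho<f^*(p)\le2^j\rho$, for $1\le j\le\lceil\log n\rceil$. Split ring $j$ into $O(\delta^{1-d})$ *classes*, by projecting it to a hyperplane orthogonal to $\ell$ and using a grid with cells of diameter $\delta2^{j-1}\rho$. For a class $C$, denote this diameter by $r_C$. (If $\rho=0$, use one class per line, with $r_C=0$.) Every $p\in C$ satisfies $r_C\le\delta(f^*(p)+\rho)$. Thus, for the distance function $f$ of any $k$ lines,
$$\sum_C|C|\,r_C\le2\delta f^*(P)\le2\delta f(P).\tag{2}$$

Project each class $C$ onto the line through one of its points parallel to its line $\ell$. This moves each point by at most $r_C$. Let $P'$ be the resulting set. Along a line, the distance to any other line is a cone. So Theorem 4.1 gives a $\delta$-coreset of each projected class $C$, of total weight at most $|C|$. Let $\mathcal S'$ be the union of these coresets, and obtain $\mathcal S\subseteq P$ by moving its points back. There are $O(k\delta^{1-d}\log n)$ classes, so $\mathcal S$ has the stated size.

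Since $f$ is 1-Lipschitz, (2) bounds both $|f(P)-f(P')|$ and $|f(\mathcal S')-f(\mathcal S)|$ by $2\delta f(P)$. Also, $|f(P')-f(\mathcal S')|\le\delta f(P')\le2\delta f(P)$. Altogether $|f(P)-f(\mathcal S)|\le6\delta f(P)=(\varepsilon/2)f(P)$, and Observation 2.1 applies. ∎

## 5 Tight bounds on the line

The proofs of the upper bounds of [Har06] are now complete. As a supplement, we show that the same construction has optimal size once $t$ is lowered to $O(1/\varepsilon)$.

### 5.1 An improved analysis

For a bounded interval $I$, let $3I$ be the closed interval with the same midpoint and three times the length. A *gap* of a family of intervals is a connected component of the complement of their union. A gap is *bad* if it contains a point of $P$ that lies in none of the tripled intervals.

**Lemma 5.1** *If $N$ disjoint bounded intervals cover $Q_k(P)$, then at most $\max(0,2(N-k))$ gaps are bad.*

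*Proof:* We use induction on $k$, with $a,b,L,R$ as in Section 3.1. Since $a$ and $b$ are covered, at most $N-1$ gaps are bad. This settles the case $N\ge2k-1$, and in particular $k=1$.

Let $N\le2k-2$. An interval meeting both $L$ and $R$ contains $(a+b)/2$, so there is at most one such interval. Hence one of the two sets, say $R$, meets at most $k-1$ intervals. By induction, their triples cover $R$.

Let $I$ be the interval containing $b$. If $I$ meets $L$, then $3I\supseteq P$ and no gap is bad. Otherwise, $I$ lies to the right of all of $L$, and so separates no two points of $L$. The claim then follows by induction, applied to $L$ and the other $N-1$ intervals. ∎

**Lemma 5.2** *If $X\subseteq P$ has half $H$, and $f\in\mathcal F_k$, then $|f(X)-2f(H)|\le9f(Q_k(P))$.*

*Proof:* Fix $\lambda\ge0$, and let $\nu=\nu(\lambda)$ be the number of guards $q$ with $f(q)>\lambda$. For each cone $g$ of $f$ that is at most $3\lambda$ somewhere on $[a,b]$, let $I_g=\{g\le\lambda\}\cap[a,b]$. If this set is empty, let $I_g$ instead be a single point at which $g\le3\lambda$. In both cases $g\le3\lambda$ on $3I_g$, by Observation 2.2.

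The intervals $I_g$, together with those $\nu$ guards as one-point intervals, cover $Q_k(P)$. Make these at most $k+\nu$ intervals disjoint without changing their union, by discarding redundant ones and trimming overlaps. By Lemma 5.1, at most $2\nu$ gaps are bad.

A point of $X$ with $f>3\lambda$ either coincides with one of the $\nu$ guards or lies in a bad gap. Between two such points in the same gap we have $f>3\lambda$ throughout. Otherwise some non-empty interval $\{g\le3\lambda\}$, and with it $I_g$, would lie inside the gap. So these points form at most $3\nu$ runs in $X$, and the integrand of (1) at level $3\lambda$ is at most $3\nu(\lambda)$ in absolute value. Hence
$$|f(X)-2f(H)|\le9\int_0^\infty\nu(\lambda)\,d\lambda=9f(Q_k(P)).\qquad\blacksquare$$

Now run the construction of Theorem 4.1 with $t=\lceil18/\varepsilon\rceil$. Averaging Lemma 5.2 over the $t$ layers gives $|f(X)-2f(H)|\le9f(G)/t\le(\varepsilon/2)f(G)$, which is all that the induction needs. For $n\ge2^{k+1}/\varepsilon$, the recursion stops by depth $\lceil\log(\varepsilon n/2^k)\rceil$. The size is therefore $O(2^k\varepsilon^{-1}\log(\varepsilon n/2^k))$.

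### 5.2 A lower bound

Har-Peled gave one example requiring about $\varepsilon^{-1}\log n$ points and another requiring $2^k$ points [Har06, Lemma 3.9 and Section 5.1.1]. We place a copy of the first at each leaf of the second.

Let $k\ge2$, $\varepsilon\le1/10$ and $n\ge2^{k+1}/\varepsilon$. Put $m=\lceil n/2^{k-2}\rceil$ and $\tau=\varepsilon/(4n)$. We build a set $P$ of $2^{k-2}$ ordered groups of $m$ points, with the following property. For every non-empty prefix $A$ of a group, some $f_A\in\mathcal F_{kwc}$ is within $\tau$ of the indicator function of $A$ at all points of $P$.

For two centers, take the single group $\tau,\tau^2,\dots,\tau^m$. The prefix of length $i$ is served by $\min(|x|/\tau^i,|x-1|)$. Each time a center is added, replace $P$ by $P\cup(P+D)$, where $D=\operatorname{diam}(P)/\tau$. For a prefix in one copy, put the new center at a point of the other copy, with weight $1/D$. Its cone is at most $\tau$ on that other copy, and within $\tau$ of $1$ on the copy containing the prefix. So the property is preserved. Finally, delete at most one point from each group to leave exactly $n$ points.

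Let $\mathcal S$ be an $\varepsilon$-coreset, and let $w(A)$ be its weight in $A$. For a whole group $A$,
$$(1-\tau)w(A)\le f_A(\mathcal S)\le(1+\varepsilon)(|A|+\tau n),$$
so the total weight is at most $2n$. Therefore every non-empty prefix $A$ satisfies
$$\bigl|w(A)-|A|\bigr|\le2\tau n+\varepsilon f_A(P)+\tau n\le2\varepsilon|A|.$$
If $i\ge1/\varepsilon$ and $j=\lfloor(1+6\varepsilon)i\rfloor$, then $j>(1+5\varepsilon)i$, and so $(1-2\varepsilon)j>(1+2\varepsilon)i$. Hence every group with at least $j$ points contains a point of $\mathcal S$ with rank in $(i,j]$. Iterating from $i=\lceil1/\varepsilon\rceil$ gives $\Omega(\varepsilon^{-1}\log(\varepsilon m))$ points of $\mathcal S$ in each group.

The same example works for lines, since every function of $\mathcal F_{kwc}$ is a positive multiple of one in $\mathcal F_{k\text{-lines}}$. Together with Section 5.1, this proves the following.

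**Theorem 5.3** *Let $k\ge2$, $\varepsilon\le1/10$ and $n\ge2^{k+1}/\varepsilon$. For each of $\mathcal F_{kwc}$ and $\mathcal F_{k\text{-lines}}$, the worst-case size of a smallest $\varepsilon$-coreset of $n$ points on the line is $\Theta\bigl(2^k\varepsilon^{-1}\log(\varepsilon n/2^k)\bigr)$.*

## 6 Conclusions

The coreset theorem needs only two properties of a cone: its sublevel sets are intervals, and tripling such an interval at most triples the level. The same two properties give the optimal size on the line.

In $\mathbb R^d$, snapping costs a factor of order $k\varepsilon^{1-d}\log n$, and for $d\ge3$ sampling [VX12b] has the better dependence on $\varepsilon$. We leave open the optimal size there, and whether guarding and halving directly in $\mathbb R^d$ can attain it.

## References

- [APV05] P. K. Agarwal, C. M. Procopiuc, and K. R. Varadarajan. Approximation algorithms for a $k$-line center. *Algorithmica*, 42:221–230, 2005.
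- [CKL+21] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative error streaming quantiles. In *Proc. PODS*, 2021. arXiv:2004.01668.
- [CW22] M. Charikar and E. Waingarten. The Johnson–Lindenstrauss lemma for clustering and subspace approximation: From coresets to dimension reduction. arXiv:2205.00371, 2022.
- [FFS06] D. Feldman, A. Fiat, and M. Sharir. Coresets for weighted facilities and their applications. In *Proc. FOCS*, 2006.
- [FL11] D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *Proc. STOC*, 2011. arXiv:1106.1379.
- [FS12] D. Feldman and L. J. Schulman. Data reduction for weighted and outlier-resistant clustering. In *Proc. SODA*, 2012.
- [Har06] S. Har-Peled. Coresets for discrete integration and clustering. In *Proc. FSTTCS*, 2006. Numbering follows the version of October 5, 2006.
- [HM04] S. Har-Peled and S. Mazumdar. Coresets for $k$-means and $k$-median clustering and their applications. In *Proc. STOC*, pages 291–300, 2004.
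- [Kou14] I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. In *Proc. SPAA*, 2014. arXiv:1402.3851.
- [LS10] M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. In *Proc. SODA*, 2010.
- [MP80] J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 12:315–323, 1980.
- [VX12a] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. In *Proc. SODA*, 2012.
- [VX12b] K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. In *Proc. FSTTCS*, 2012. arXiv:1209.4893.
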